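\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\Vh}{\widehat V}
\newcommand{\Qh}{\widehat Q}
\newcommand{\Ph}{\widehat P}
\newcommand{\Vb}{\overline V}
\newcommand{\eps}{\varepsilon}

\title{Reinforcement Learning with Shared Samples:\\
The Minimax Cost of Memory and a Barrier for Model-Based Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

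\begin{document}
\maketitle

\begin{abstract}
In a tabular Markov decision process with effective horizon $H=\frac1{1-\gamma}$, planning in the empirical model finds an $\eps$-optimal policy from $\widetilde O(H^3/\eps^2)$ samples per state-action pair, for every $\eps\le H$. This relies on each pair having its own independent samples. That property is lost when the reward depends on the history, or when one source of noise drives a large system.

We determine the sample complexity in these settings. For rewards computed by a known automaton with $M$ states, the minimax number of calls to a generative model is
\[
\frac{|\cS||\cA|H^3}{\eps^2}\,\min\{\log M,\ |\cS|,\ H\}
\]
for all $\eps$ up to a constant multiple of $H$, ignoring logarithmic factors that do not involve $M$. Model-based planning does not attain this rate. Already for automata of polynomial size, the plug-in method has worst-case complexity $\widetilde\Theta(H^3/\eps^2+H^3/\eps)$ per pair, which exceeds the optimum by a factor of up to nearly $H$. The term $H^3/\eps$ remains if the empirical mean in the Bellman equation is replaced by any symmetric, monotone, translation-equivariant estimator. Our two main upper bounds allow arbitrary dependence across state-action pairs and countably infinite state spaces.
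\end{abstract}

\tableofcontents

\section{Introduction}

The simplest approach to reinforcement learning (RL) is to estimate the transition kernel and then act optimally for the estimate. It is known as the plug-in method, as certainty equivalence, and in stochastic programming as sample average approximation. One of its attractions is that the estimated kernel can be combined with any objective.

For a discounted Markov decision process (MDP) with a generative model, the method is well understood. Write $H=\frac1{1-\gamma}$. An $\eps$-optimal policy requires order $H^3/\eps^2$ samples per state-action pair \citep{azar}. \citet{agarwal} showed that the plug-in method attains this rate when $\eps\le\sqrt H$, that is, once the sample size reaches $H^2$. \citet{li} removed this sample size barrier for slightly perturbed versions of the method, and \citet{zurek24} removed the perturbation.

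\paragraph{Motivation: samples that are shared.}
These proofs leave out one state or one row of the empirical kernel at a time, and use its independence from the rest. Many problems have no such independence. Suppose the task is to visit several places in order, or to finish within a budget. The planner then augments the state with a memory of the past, and uses one estimate of the environment for all values of the memory. Similarly, in inventory control one record of past demands gives the transitions out of every state.

Sharing is what makes such problems learnable, since separate samples for each augmented state would be far too costly. It raises two questions. How many samples are necessary and sufficient when they are shared? Is model-based planning still optimal at every sample size?

\paragraph{Our contributions.}
We answer both questions; see Table~\ref{tab:main}.
\begin{itemize}
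\item \emph{Model-based planning has a sample size barrier.} Consider any planner that solves the Bellman equation with a symmetric, monotone, translation-equivariant estimator of the mean. This includes the plug-in method and many pessimistic and robust variants. Such a planner needs $\Omega(H^3/\eps)$ samples per pair, even if the objective uses only logarithmically many bits of memory (Theorem~\ref{thm:barrier}). In particular, it can lose a constant fraction of $H$ unless it has $\Omega(H^2)$ samples.
\item \emph{The barrier is tight.} The plug-in method succeeds with $\widetilde O(H^3/\eps^2+H^3/\eps)$ samples, however they are shared (Theorem~\ref{thm:plugin}). So it is minimax optimal, up to logarithmic factors, exactly when $\eps=\widetilde O(1)$.
\item \emph{The minimax rate has no barrier, and is linear in the number of bits of memory.} A multiscale value iteration, adapted from \citet{chen}, needs $\widetilde O(H^3/\eps^2)$ samples times the logarithm of a coverability coefficient (Theorem~\ref{thm:upper}). A lower bound for all adaptive algorithms shows that this logarithm is necessary (Theorem~\ref{thm:lower}). Together they determine the sample complexity for history-dependent rewards (Corollary~\ref{cor:minimax}).
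\end{itemize}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Method & Samples per pair & Source\\
\midrule
Plug-in, separate samples per memory state & $\le MH^3/\eps^2$ & \citet{li}\\
Plug-in, uniformly accurate model & $\le |\cS|H^3/\eps^2$ & Section~\ref{sec:cor} (standard)\\
Plug-in & $\le (H^3/\eps^2+H^3/\eps)\log M$ & Theorem~\ref{thm:plugin}\\
Any planner of the form \eqref{eq:planner} & $\ge H^3/\eps$ & Theorem~\ref{thm:barrier}\\
Multiscale value iteration & $\le \min\{\log M,H\}\,H^3/\eps^2$ & Theorem~\ref{thm:upper}\\
Any algorithm & $\ge \min\{\log M,|\cS|,H\}\,H^3/\eps^2$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Samples per state-action pair of the environment when the reward is computed by an automaton with $M$ states. Constants, and logarithmic factors other than the displayed $\log M$, are omitted. In the fourth row, $|\cS|$ and $M$ are polynomial in $H$ and the sample size.}
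\label{tab:main}
\end{table}

\section{Problem formulation}

\subsection{MDPs driven by scenarios}

\paragraph{Models and background.}
We consider an MDP with countable state space $\cX$, finite action space $\cA$ with $|\cA|\ge2$, known reward $r:\cX\times\cA\to[0,1]$, and initial state $x_0$. The discount factor satisfies $\frac34\le\gamma<1$, so $H\ge4$. A \emph{scenario} $\xi$ is drawn from an unknown law on an arbitrary measurable space. It determines a known kernel $P_\xi(\cdot\mid x,a)$, measurably in $\xi$, and the true kernel is
\[
P=\E\,P_\xi .
\]
The value of a policy is $V^\pi(x)=\E^\pi_x\sum_{t\ge0}\gamma^tr(x_t,a_t)$, and $V^\star=\sup_\pi V^\pi$. The learner sees independent scenarios $\xi_1,\dots,\xi_N$. Given $\eps\in(0,H]$, it seeks an \emph{$\eps$-optimal} policy, meaning that $V^\pi(x_0)\ge V^\star(x_0)-\eps$.

\paragraph{Three examples.}
\begin{enumerate}
\item \emph{A generative model.} A scenario lists one next state for each pair $(x,a)$. Independent entries give the setting of \citet{li}. Dependent entries describe a simulator run with common random numbers.
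\item \emph{Reward machines.} An environment has finite state space $\cS$ and an unknown kernel. A known automaton, or \emph{machine}, has $M$ states. After an environment transition $(s,a,s')$, it moves from its state $m$ according to a known distribution depending on $(m,s,a,s')$. The reward is $r(s,m,a)$, and $\cX=\cS\times[M]$. A scenario consists of one independent next state for each $(s,a)$, and costs $|\cS||\cA|$ calls to the generative model.
\item \emph{Stochastic control.} The state evolves as $x'=f(x,a,\xi)$ for a known map $f$.
\end{enumerate}

\paragraph{Coverability.}
The state space enters our upper bounds only through a variant of the coverability coefficient of \citet{xie}. Put $T_\eps=\lceil H\log(8H/\eps)\rceil$, and let $C$ be any known number with
\begin{equation}\label{eq:cov}
C\ \ge\ \sum_{x\in\cX}\ \sup_\pi\ \Pp^\pi\big(x_t=x\text{ for some }t<T_\eps\big).
\end{equation}
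One may take $C=|\cX|$ when this is finite. One may always take $C=|\cA|^{T_\eps}$, since $\Pp^\pi(x_t=x)$ is at most $|\cA|^t$ times the same probability under uniformly random actions. If $x=(y,z)$, where $y$ takes $n$ values and the law of $z_t$ does not depend on the policy, one may take $C=nT_\eps$.

\subsection{Notation}

For bounded $F:\cX\to\mathbb R$, write $PF(x,a)=\sum_{x'}P(x'\mid x,a)F(x')$ and $\Var(F)=P(F^2)-(PF)^2$. A function of $x$ is also regarded as a function of $(x,a)$, and operations on functions are pointwise. We write $[n]=\{1,\dots,n\}$. For a failure probability $\delta\in(0,1)$, set
\begin{equation}\label{eq:iota}
\iota=6\log\frac{C|\cA|H^2}{\eps\delta}.
\qquad\text{Since } \frac{H^2}\eps\ge4,\text{ we have }\quad
e^{-\iota}\le\frac{\eps^2\delta}{256\,C|\cA|H^4}.
\end{equation}
Finally, for $d>0$ and functions $F,G$ on $\cX$, define
\[
\varphi_d(F,G)=2dF-(F-G)^2 .
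\]

\section{Model-based planning with shared samples}

\subsection{A class of model-based algorithms}

Call $\Phi:\mathbb R^N\to\mathbb R$ an \emph{aggregator} if it is invariant under permutations, is nondecreasing in each coordinate, and satisfies $\Phi(0)=0$ and $\Phi(v+c\mathbf 1)=\Phi(v)+c$. The associated planner solves
\begin{equation}\label{eq:planner}
\Qh=r+\gamma\,\Phi\big(P_{\xi_1}\Vh,\dots,P_{\xi_N}\Vh\big),\qquad \Vh(x)=\max_a\Qh(x,a).
\end{equation}
An aggregator is $1$-Lipschitz in the supremum norm, so there is a unique bounded solution. A stationary deterministic policy is \emph{$\eta$-greedy} if $\Qh(x,\pi(x))\ge\Vh(x)-\eta$ for all $x$, and \emph{greedy} if this holds with $\eta=0$.

The sample mean gives the plug-in method for the kernel $\Ph=\frac1N\sum_iP_{\xi_i}$. Other aggregators include trimmed means, entropic risk and conditional value at risk. So do the smallest and largest means over an $f$-divergence ball of reweightings of the sample. The aggregator may be tuned to $N$, $\gamma$ and $\eps$.

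\subsection{Theoretical guarantees}

\begin{theorem}[The barrier]\label{thm:barrier}
Fix $N\ge1$, $\gamma\in[\frac34,1)$ and an aggregator $\Phi$, and put $\eta=\min\{\frac18,\frac{H^2}{2048N}\}$. There are an environment with two actions and a reward machine, with $|\cS|$ and $M$ bounded by a fixed polynomial in $NH$, for which the following holds with probability at least $\frac12$. Every $\eta$-greedy policy $\pi$ of \eqref{eq:planner} satisfies
\[
V^\star(x_0)-V^\pi(x_0)\ \ge\ \frac{\eta H}4=\min\Big\{\frac H{32},\ \frac{H^3}{8192\,N}\Big\}.
\]
\end{theorem}

Thus, for $\eps<H/32$, every planner in this class needs $N\ge H^3/(8192\eps)$. The samples in Theorem~\ref{thm:barrier} come from an ordinary generative model and are independent across the pairs $(s,a)$. The only sharing is across states of the machine.

\begin{remark}
Perturbing the rewards by amounts in $[0,\eta/H]$ and then planning exactly gives an $\eta$-greedy policy. So the theorem also covers the perturbed and conservative planners of \citet{li}, applied to $\Ph$. Their perturbation size is inverse polynomial in the number of states, and we are free to pad the instance with unreachable states.
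\end{remark}

\begin{theorem}[The plug-in method]\label{thm:plugin}
There is a universal constant $c_0$ with the following property. Let $\Phi$ be the sample mean, and suppose that $N\ge2$ satisfies
\begin{equation}\label{eq:Nplugin}
N\ge c_0\,\iota\,\Big(\frac{H^3}{\eps^2}+\frac{H^3\log N}{\eps}\Big).
\end{equation}
Then, with probability at least $1-\delta$, every greedy policy is $\eps$-optimal.
\end{theorem}

\subsection{Comparisons with prior works and implications}

The guarantees of \citet{agarwal}, \citet{li} and \citet{zurek24} assume independent rows. Theorem~\ref{thm:plugin} shows that independence is unnecessary when $\eps=\widetilde O(1)$. Theorem~\ref{thm:barrier} shows that it cannot be dropped beyond that range.

The failure has a simple cause. An agent with memory can record an outcome and bet that it will occur again. In the empirical model every outcome has probability at least $1/N$, so a freshly drawn outcome always makes a good bet. A real outcome is typically absent from the data, so the agent judges it a poor bet and pays to draw again. It repeats this mistake for order $H$ steps.

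\section{The minimax sample complexity}

\subsection{Algorithm: multiscale value iteration}

The algorithm is a variant of the model-free method that \citet{chen} developed for tabular MDPs. The slow optimistic updates, the dyadic reuse of estimates, the quadratic potential and the extraction of a policy from a running maximum all come from that work. We replace its confidence bonuses by linearized ones, and give a short proof that is local in the state. This yields a bound that is linear in $\iota$ and holds on infinite state spaces.

\paragraph{An optimistic estimator.}
Let $G$ take values in an interval of length $d$, and let $\alpha\in(0,1]$. Put $m=\lceil6\iota d/\alpha^2\rceil$. Draw $2m$ fresh scenarios, set $Y_i=P_{\xi_i}G$, and return the following function of $(x,a)$:
\[
\Est(G,d,\alpha)=\frac\alpha2+\frac1m\sum_{i=1}^m\Big[Y_i+\frac\alpha d\,(Y_i-Y_{m+i})^2\Big].
\]

\paragraph{The algorithm.}
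Let $J=\lceil\log_2(2H)\rceil$ and $T=2^J$. Start with $U\equiv H$, $L\equiv0$ and any stationary deterministic $\pi$. For $u=H,H/2,H/4,\dots$, as long as $u>\eps/2$, run the following \emph{epoch}.

Set $\eta=u/H$, $\alpha=\eta/200$ and $d_j=2^j\eta$, and let $U_t=U$ for all $t\le0$. With $t_j=2^j\lfloor t/2^j\rfloor$, define
\begin{align}
\psi_t&=\frac{4\alpha}H\,\varphi_H(U_0,0)+\sum_{j=0}^{J-1}\frac{4\alpha}{Jd_j}\,\varphi_{d_j}\big(U_{t_j-2^j},U_{t_j}\big),\label{eq:psi}\\
b_t&=\frac{12\alpha\eta}J\sum_{j=0}^{J-1}t_j,\qquad c_t=u\gamma^t+2\alpha H+b_t,\qquad W_t=U_t-\psi_t-c_t .\notag
\end{align}
These depend only on $U_0,\dots,U_t$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item If $t=0$, let $G_0=\Est(U_0,H,\alpha)$. Otherwise, let $2^j$ be the largest power of two dividing $t$, and let $G_t=G_{t-2^j}+\Est(U_t-U_{t-2^j},d_j,\alpha/J)$.
\item Let $Q_t=r+\gamma G_t$, choose $a_t(x)\in\arg\max_aQ_t(x,a)$, and set
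\[
U_{t+1}(x)=\min\Big\{U_t(x),\ \max\big\{U_t(x)-\eta,\ Q_t(x,a_t(x)),\ 0\big\}\Big\}.
\]
\item At each $x$ with $W_{t+1}(x)>L(x)$, set $L(x)=W_{t+1}(x)$ and $\pi(x)=a_t(x)$.
\end{enumerate}
End the epoch by setting $U=U_T$. After the last epoch, output $\pi$.

\subsection{Theoretical guarantees and implications}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\eps\in(0,H]$, multiscale value iteration returns an $\eps$-optimal policy with probability at least $1-\delta$. The number of scenarios it uses is
\[
O\Big(\iota\,\Big[\frac{H^3}{\eps^2}+\frac{H^2\log^3H}{\eps}\Big]\Big).
\]
\end{theorem}

Since $\eps\le H$, the second term is at most $\log^3H$ times the first. The batch sizes of \citet{chen} contain the cube of the logarithm of the number of states. That is immaterial for tabular MDPs. Here the logarithm can be as large as $H$, and the next theorem shows that its correct exponent is one.

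\begin{theorem}[Lower bound]\label{thm:lower}
Let $b$ be an integer with $16\le b\le\min\{|\cS|/66,H\}$. Suppose that $H\ge\log_2|\cS|$ and $\eps\le2^{-11}H$. There is a deterministic reward machine with fewer than $2^{b+1}$ states for which the following holds. Every algorithm that makes at most
\[
2^{-30}\,\frac{|\cS||\cA|\,b\,H^3}{\eps^2}
\]
calls to the generative model fails, in some environment, to return an $\eps$-optimal policy with probability more than $\frac12$. The algorithm may be randomized and adaptive, and its output may be a randomized, history-dependent policy.
\end{theorem}

\begin{corollary}[The cost of memory]\label{cor:minimax}
Let $|\cS|\ge1056$, $M\ge2^{17}$, $H\ge\max\{16,\log_2|\cS|\}$ and $\eps\le2^{-11}H$. In the worst case over machines with at most $M$ states, the number of calls needed to find an $\eps$-optimal policy with probability at least $\frac12$ is
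\[
\frac{|\cS||\cA|H^3}{\eps^2}\,\min\{\log M,\ |\cS|,\ H\},
\]
up to factors polylogarithmic in $|\cS||\cA|H^2/\eps$. If also $|\cS||\cA|H^2/\eps\le M\le2^{\min\{|\cS|,H\}}$ and $\eps\le H/\log^3H$, the formula is exact up to a universal constant.
\end{corollary}

\paragraph{Finite-horizon objectives.}
Let $H$ be an integer, and let $R\in[0,1]$ be any function of the first $H$ transitions that a machine with $M$ states can compute. Add a clock, freeze the machine at time $H$, and pay $R$ at every step from then on. The value of a policy is $\gamma^HH\,\E^\pi R$, and $\gamma^H\ge\frac14$. So $\E^\pi R$ can be maximized to accuracy $\eps\in(0,1]$ with $\widetilde O(|\cS||\cA|H\log M/\eps^2)$ calls to a time-homogeneous environment.

\paragraph{Exogenous inputs.}
Suppose that the controller affects only a variable with $n$ values, and that the rest of the state records the history of a discrete noise. Then $C=nT_\eps$ is admissible. The sample complexity depends neither on the dimension of the noise nor on how the rewards depend on its history.

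\section{Other related works}

Reward machines, and the reuse of one transition across all machine states, are developed by \citet{icarte}. Regret bounds for them appear in \citet{bourel} and \citet{lin}. Common random numbers underlie the policy search of \citet{ng}. \citet{shapiro} study the optimal value under sample average approximation, and \citet{wan} study MDPs with exogenous inputs. A factor $|\cS|$ is the known price of solving all reward functions at once \citep{jin20}, and a logarithmic factor is the price of solving finitely many \citep{zhang}. Theorem~\ref{thm:lower} shows that a single known objective can force these prices, even with adaptive sampling.

The algorithm of \citet{chen} builds on variance-reduced and truncated value iteration \citep{sidford,jin24}. For ordinary tabular MDPs with nonadaptive sampling, \citet{zurek26} determine the sample complexity up to constants. \citet{zurek24} give a different limitation of the plug-in method, concerning the bias span in average-reward MDPs. The gap between Theorems~\ref{thm:barrier} and~\ref{thm:upper} resembles the gap between empirical risk minimization and stochastic gradient methods in convex optimization \citep{shalev}.

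Our proof of Theorem~\ref{thm:plugin} uses the theory of uniformly stable algorithms \citep{feldman,bousquet}, with the centering device of \citet{klochkov}. Our proof of Theorem~\ref{thm:lower} uses the soft covering idea of \citet{wyner}.

\section{Analysis: model-based planning}

\subsection{Two tools}

Both lemmas are proved in Appendix~\ref{app:aux}. The first allows Bellman inequalities to fail on a small random set of states.

\begin{lemma}\label{lem:cert}
Let $\cB\subseteq\cX$ be a random set with $\Pp(x\in\cB)\le\frac{\eps\delta}{8CH}$ for each $x$. With probability at least $1-\delta$, the following holds. Whenever bounded functions $U\ge0$ and $L\le H$ and a stationary deterministic policy $\pi$ satisfy
\begin{equation}\label{eq:cert}
U(x)\ge\max_a\,(r+\gamma PU)(x,a),\qquad L(x)\le(r+\gamma PL)(x,\pi(x))\qquad\text{for all }x\notin\cB,
\end{equation}
we have $V^\star(x_0)-V^\pi(x_0)\le U(x_0)-L(x_0)+\eps/2$.
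\end{lemma}

The second is a pointwise form of the law of total variance. A version of it appears in \citet{chen}.

\begin{lemma}\label{lem:var}
Let $F,G$ be bounded, with $0\le G\le F\le G+d$, and put $\varphi=\varphi_d(F,G)$. Then $0\le\varphi\le2dF$, and $\varphi\le d^2$ if $G=0$. At any $(x,a)$ where $F\ge\gamma PF$ and $G\ge\gamma PG$,
\[
\gamma\,\Var(F-G)\le\varphi-\gamma P\varphi .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:barrier}}

We show that a planner either ignores events of probability about $1/H$, or reacts to single samples. Either property can be exploited.

\paragraph{Step 1: a test.}
The environment has states $\{0\}\cup[n]$. From $y\in[n]$, both actions lead to $0$. From $0$, action~2 leads to $1$, and action~1 leads to a random state with law $\mu$ on $[n]$. Let $y_1,\dots,y_N$ be the samples from $\mu$.

A \emph{sink of reward $c$} is an absorbing machine state that always pays $c$. Its value is $cH$, both in truth and in \eqref{eq:planner}. For $B\subseteq[n]$, the \emph{test for $B$} is a machine state that pays $\frac12$ and behaves as follows.
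\begin{itemize}
\item If the environment is at $0$ and action~1 takes it into $B$, the machine moves to the sink of reward~$1$.
\item If the environment is at $0$ and action~2 is played, the machine moves to the sink of reward~$0$.
\item Otherwise the machine stays.
\end{itemize}
Suppose that $k$ of the samples lie in $B$, and consider the equation
\[
v=\tfrac12+\gamma\,\Phi\big(\underbrace{H,\dots,H}_{k},\ \underbrace{\tfrac12+\gamma v,\dots,\tfrac12+\gamma v}_{N-k}\big).
\]
The right side is a contraction in $v$ that maps $[H/2,H]$ into itself. So there is a unique solution $v(k)\in[H/2,H]$, and $v(0)=H/2$. Action~2 is worth only $\frac12$. By the symmetry of $\Phi$, the planner's value for the test at environment state $0$ is therefore $v(k)$.

If $\mu(B)=q$, solving the corresponding linear equation shows that the true value of always playing action~1 is
\begin{equation}\label{eq:truetest}
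\frac H2+\frac{\gamma qH/2}{1-\gamma^2(1-q)} .
\end{equation}
Define the polynomial $g(q)=\E\,v(\mathrm{Bin}(N,q))$, and note that $g(0)=H/2$.

\paragraph{Step 2: the case $g(2/H)\le H/2+H/32$.}
Take $n=2$ and $\mu(1)=2/H$. Start at environment state $1$ with a decision that pays nothing. Action~1 enters the test for $\{1\}$, and action~2 enters a sink of reward $\frac58$. By \eqref{eq:truetest}, the test is truly worth at least $H/2+\gamma H/4\ge11H/16$.

By Markov's inequality, $v(k)<9H/16$ with probability at least $\frac12$. The planner then prefers the sink by more than $\gamma H/16\ge\frac3{16}>\eta$. Every $\eta$-greedy policy takes the sink and loses at least $\gamma H/16\ge\eta H/4$.

\paragraph{Step 3: otherwise, the planner can recognize its samples.}
Now suppose that $g(2/H)>H/2+H/32$. By the mean value theorem, some $q\in(0,2/H)$ has $g'(q)\ge H^2/64$. Fix this $q$, and put
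\[
g=g(q),\qquad g^+=\E\,v\big(1+\mathrm{Bin}(N-1,q)\big),\qquad g^-=\E\,v\big(\mathrm{Bin}(N-1,q)\big).
\]
Then $g=qg^++(1-q)g^-$ and $g'(q)=N(g^+-g^-)$. Since $q\le\frac12$,
\begin{equation}\label{eq:signal}
g^+-g=\frac{(1-q)\,g'(q)}N\ge\frac{H^2}{128N}\ge16\eta .
\end{equation}

Let $n=\lceil8N^2H/\eta\rceil$ and $m=\lceil H^2\log(8n)/(8\eta^2)\rceil$, and let $\mu$ be uniform on $[n]$. For $y\in[n]$ and $l\in[m]$, independently form a set $B_{y,l}$ that contains $y$ and contains each other element independently with probability $q$. Let $A(y)$ be the average, over $l$, of the planner's values for the tests for $B_{y,l}$.

The samples are distinct with probability at least $\frac78$; condition on distinct samples. If $y$ was not sampled, the numbers of samples in $B_{y,1},\dots,B_{y,m}$ are independent with law $\mathrm{Bin}(N,q)$. If $y$ was sampled, their law is $1+\mathrm{Bin}(N-1,q)$. By Hoeffding's inequality, except with probability $2n\exp(-8m\eta^2/H^2)\le\frac14$,
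\begin{equation}\label{eq:recognize}
A(y)\ge g+15\eta\ \text{ for all sampled }y,\qquad A(y)\le g+\eta\ \text{ for all other }y .
\end{equation}
By averaging, we can fix the sets so that \eqref{eq:recognize} holds with probability at least $\frac12$ over the samples.

\paragraph{Step 4: the planner searches for its samples.}
Put $\rho=g/H-\eta\in[0,1]$. Add a machine state $\mathsf{search}$, and let $x_0=(0,\mathsf{search})$.
\begin{itemize}
\item At $x_0$, action~1 pays $\rho$ and stays in $\mathsf{search}$. Action~2 pays $g/H$ and enters a sink of reward $g/H$, so it is worth exactly $g$.
\item At $(y,\mathsf{search})$ with $y\in[n]$, both actions pay $\rho$. Action~1 \emph{accepts}: it enters the test for $B_{y,l}$ with $l$ uniformly random. Action~2 \emph{rejects}: it returns to $x_0$.
\end{itemize}
The machine has $nm+4$ states, which is polynomial in $NH$.

Assume \eqref{eq:recognize}. Each sampled $y$ has $\Vh(y,\mathsf{search})\ge\rho+\gamma(g+15\eta)$. Monotonicity of $\Phi$ gives
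\[
\Qh(x_0,1)\ge(1+\gamma)\rho+\gamma^2(g+15\eta)=g+(15\gamma^2-1-\gamma)\eta\ge g+6\eta .
\]
So an $\eta$-greedy policy $\pi$ plays action~1 at $x_0$. It also rejects every $y$ that was not sampled, because rejection is preferred by $\gamma(\Vh(x_0)-A(y))\ge5\gamma\eta>\eta$.

In the true environment, $\pi$ therefore earns $\rho$ per step until the first time $\tau$ at which a sampled state appears. At each time this has probability at most $N/n$, so $\E\gamma^\tau\le HN/n\le\eta/8$. Hence
\[
V^\pi(x_0)\le\rho H+H\,\E\gamma^\tau\le g-\tfrac78\eta H .
\]
Since $V^\star(x_0)\ge g$, the theorem follows.\qed

\begin{remark}
For the sample mean and $N\ge H$, a deterministic machine suffices. Here $v(1)$ equals \eqref{eq:truetest} at $q=1/N$, so $v(1)-v(0)\ge H^2/(8N)\ge16\eta$. Step~4 then applies with $m=1$, $B_{y,1}=\{y\}$ and $g=H/2$. This instance is also an ordinary finite MDP whose simulator uses common random numbers.
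\end{remark}

\subsection{Proof of Theorem~\ref{thm:plugin}}

We compare $\Vh$ with its expectation $\Vb=\E\Vh$. Put $\beta=H^2/N$; by \eqref{eq:Nplugin}, $\beta\le1$.

\paragraph{Step 1: stability.}
Replacing one scenario changes the Bellman operator by at most $H/N$ on $[0,H]$-valued functions. It therefore changes $\Vh$ by at most $\beta$ in the supremum norm. Let $\Vh_i=\E[\Vh\mid\xi_j,\,j\ne i]$, so that $\|\Vh-\Vh_i\|_\infty\le\beta$. Fix $(x,a)$ and set
\[
h_i=(P_{\xi_i}-P)(\Vh_i-\Vb)(x,a).
\]
Then
\begin{equation}\label{eq:decomp}
\Big|(\Ph-P)(\Vh-\Vb)(x,a)-\frac1N\sum_{i=1}^Nh_i\Big|\le2\beta .
\end{equation}
The function $\Vh_i$ is independent of $\xi_i$ and has mean $\Vb$. Hence $h_i$ has mean zero given $\xi_i$, and also given $(\xi_j)_{j\ne i}$. Replacing $\xi_j$ with $j\ne i$ changes $h_i$ by at most $2\beta$. Apply Lemma~\ref{lem:bkz} with $p=\iota$, and then Markov's inequality. With probability at least $1-e^{-\iota}$,
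\begin{equation}\label{eq:stab}
\big|(\Ph-P)(\Vh-\Vb)(x,a)\big|\le100\,\beta\iota\lceil\log_2N\rceil .
\end{equation}

\paragraph{Step 2: the variance of $\Vb$.}
Taking expectations in \eqref{eq:decomp} gives $\E[\Ph\Vh]\ge P\Vb-2\beta$. Since $\Vh\ge\gamma\Ph\Vh$ at every $(x,a)$, we obtain $\Vb\ge\gamma P\Vb-2\beta$. So $F=\Vb+2\beta H$ satisfies $F\ge\gamma PF$ and $0\le F\le3H$. Lemma~\ref{lem:var} with $\varphi=\varphi_{3H}(F,0)$ yields
\[
\gamma\,\Var(\Vb)\le\varphi-\gamma P\varphi,\qquad 0\le\varphi\le9H^2 .
\]
The variance of $P_\xi\Vb(x,a)$ is at most $\Var(\Vb)(x,a)$. Put $\lambda=\eps/(72H^2)$. By Bernstein's inequality, with probability at least $1-2e^{-\iota}$,
\begin{equation}\label{eq:bern}
\big|(\Ph-P)\Vb(x,a)\big|\le\lambda\Var(\Vb)(x,a)+\frac{\iota}{2\lambda N}+\frac{H\iota}N .
\end{equation}

\paragraph{Step 3: a certificate.}
Let $\cB$ contain the states at which \eqref{eq:stab} or \eqref{eq:bern} fails for some action. By \eqref{eq:iota}, $\Pp(x\in\cB)\le3|\cA|e^{-\iota}\le\frac{\eps\delta}{8CH}$. For $c_0$ large enough,
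\[
\frac\iota{2\lambda N}+\frac{H\iota}N+100\,\beta\iota\lceil\log_2N\rceil\le\frac\eps{8H}.
\]
Set $\psi=\lambda\varphi+\eps/8$, so that $0\le\psi\le\eps/4$. Outside $\cB$,
\[
\gamma\,\big|(\Ph-P)\Vh\big|\le\lambda(\varphi-\gamma P\varphi)+\frac{\eps}{8H}=\psi-\gamma P\psi .
\]
Together with the empirical Bellman equation, this shows that $U=\Vh+\psi$, $L=\Vh-\psi$ and any greedy policy satisfy \eqref{eq:cert}. Since $U-L\le\eps/2$, Lemma~\ref{lem:cert} completes the proof.\qed

\section{Analysis: the minimax sample complexity}

\subsection{Proof of Theorem~\ref{thm:upper}}

We need one more lemma, also proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:est}
Fix $G$ with values in an interval of length $d$, and fix $(x,a)$. With probability at least $1-2e^{-\iota}$, at $(x,a)$,
\[
PG\le\Est(G,d,\alpha)\le PG+\frac{4\alpha}d\Var(G)+\alpha .
\]
\end{lemma}

\paragraph{Step 1: facts that hold on every run.}
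The update rule gives $0\le U_t\le H$ and $0\le U_t-U_{t+1}\le\eta$. So every call to $\Est$ has a valid range parameter. Lemma~\ref{lem:var} gives $0\le\psi_t\le4\alpha H+8\alpha H$. In particular, $0\le L\le H$ throughout.

The $j$th summand in \eqref{eq:psi} changes between times $t$ and $t+1$ only if $2^j$ divides $t+1$. In that case the first argument of $\varphi_{d_j}$ falls by at most $d_j$, and the squared difference stays in $[0,d_j^2]$. So $\varphi_{d_j}$ falls by at most $3d_j^2$, and the summand falls by at most $12\alpha d_j/J$. Thus
\begin{equation}\label{eq:drift}
\psi_t-\psi_{t+1}\le b_{t+1}-b_t .
\end{equation}

We claim that $U-L\le u$ at the start of each epoch. This holds initially. If it holds at the start of an epoch, then $W_0\le U_0-u\le L$. By step~3 of the algorithm,
\begin{equation}\label{eq:LW}
L\ge W_t\ \text{ at the start of iteration }t,\qquad L\ge W_T\ \text{ at the end of the epoch}.
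\end{equation}
Since $2H\le T\le4H$ and $\eta\le1$, we have $\gamma^T\le\frac17$ and $b_T\le48\alpha H$. Therefore
\[
U_T-L\le\psi_T+c_T\le\frac u7+62\alpha H\le\frac u2 .
\]
This proves the claim, and shows that $U-L\le\eps/2$ at termination.

\paragraph{Step 2: the exceptional states.}
Let $\cB$ contain the states at which the conclusion of Lemma~\ref{lem:est} fails for some action and some call. There are at most $4H/\eps$ epochs, each with $T\le4H$ calls. Every call uses fresh scenarios, so \eqref{eq:iota} gives
\[
\Pp(x\in\cB)\le\frac{32|\cA|H^2}\eps\,e^{-\iota}\le\frac{\eps\delta}{8CH}.
\]
By Lemma~\ref{lem:cert} and Step~1, it suffices to show that \eqref{eq:cert} holds throughout the run. It holds initially. Fix $x\notin\cB$.

\paragraph{Step 3: the upper inequality.}
Unrolling the recursion, $G_t$ is the sum of an estimate of $PU_0$ and estimates of $P(U_{t_j}-U_{t_j-2^j})$, where $j$ runs over the nonzero binary digits of $t$. The estimated quantities telescope to $PU_t$. Hence $Q_t\ge r+\gamma PU_t\ge0$ at $x$. If $U_t$ satisfies the first inequality of \eqref{eq:cert} at $x$, then
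\[
U_{t+1}(x)\ge\min\big\{U_t(x),Q_t(x,a_t(x))\big\}\ge\max_a(r+\gamma PU_t)(x,a)\ge\max_a(r+\gamma PU_{t+1})(x,a).
\]
So every iterate satisfies it.

Lemma~\ref{lem:var} now applies at $(x,a)$, for every $a$, to each potential in \eqref{eq:psi}. The levels that do not occur in $G_t$ contribute nonnegative terms to $\psi_t-\gamma P\psi_t$. With the upper bounds of Lemma~\ref{lem:est}, we obtain
\begin{equation}\label{eq:Qupper}
Q_t\le r+\gamma PU_t+\psi_t-\gamma P\psi_t+2\alpha\qquad\text{at }(x,a).
\end{equation}

\paragraph{Step 4: the lower inequality.}
Since $L$ only increases, we need only check the inequality when $L(x)$ is updated.

Suppose first that $U_{t+1}(x)>Q_t(x,a_t(x))$. As the right side is nonnegative, the update rule forces $U_{t+1}(x)=U_t(x)-\eta$. By \eqref{eq:drift},
\[
W_{t+1}(x)-W_t(x)\le-\eta+u\gamma^t(1-\gamma)\le0 .
\]
By \eqref{eq:LW}, no update occurs.

Otherwise $U_{t+1}(x)\le Q_t(x,a_t(x))$. The identity $\gamma H+1=H$ gives $c_{t+1}\ge\gamma c_t+2\alpha+b_{t+1}-b_t$. Using \eqref{eq:Qupper}, \eqref{eq:drift} and \eqref{eq:LW}, we get at $(x,a_t(x))$
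\[
W_{t+1}\le r+\gamma P(U_t-\psi_t)+2\alpha+(b_{t+1}-b_t)-c_{t+1}\le r+\gamma PW_t\le r+\gamma PL .
\]
So an update preserves the second inequality of \eqref{eq:cert}.

\paragraph{Step 5: counting scenarios.}
In one epoch, the first call uses $O(\iota H/\alpha^2)=O(\iota H^3/u^2)$ scenarios. Level $j$ makes $T/2^{j+1}$ calls, each using $O(\iota d_jJ^2/\alpha^2)=O(\iota2^jJ^2H/u)$ scenarios. The $J$ levels together use $O(\iota H^2J^3/u)$. Summing the geometric series over $u>\eps/2$ gives the stated bound.\qed

\begin{remark}
If $\cX$ is finite and $C=|\cX|$, then $\cB$ is empty with probability at least $1-\delta$. Theorems~\ref{thm:plugin} and~\ref{thm:upper} then hold for all initial states simultaneously.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

The agent will commit to a codeword, and must then find the one state-action pair whose outcomes follow the code. Set
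\[
d=16b,\qquad \kappa=\frac{2^{11}\eps}H\le1,\qquad \ell=\Big\lfloor\frac{bH}{4\kappa^2}\Big\rfloor .
\]
For $\theta\in[-1,1]^d$, let $\nu_\theta$ be the following distribution. It returns $\mathsf{stay}$ with probability $1-1/H$, and returns the \emph{outcome} $(j,\sigma)\in[d]\times\{\pm1\}$ with probability $(1+\kappa\sigma\theta_j)/(2dH)$.

\paragraph{Step 1: a code that is hard to detect.}
Draw independent uniform codewords $c^w\in\{\pm1\}^d$ for $w\in\{0,1\}^b$. For $\theta\in\{\pm1\}^d$, the density $f_\theta$ of $\nu_\theta^{\otimes\ell}$ with respect to $\nu_0^{\otimes\ell}$ has second moment $(1+\kappa^2/H)^\ell\le e^{b/4}$. Let $\bar f$ be the average of $f_\theta$ over the cube. By independence of the codewords,
\[
\E\,\Big\|2^{-b}\sum_wf_{c^w}-\bar f\Big\|_{L^2(\nu_0^{\otimes\ell})}^2\le2^{-b}e^{b/4}.
\]
Fix a code that attains this bound. By Cauchy--Schwarz and $b\ge16$, the two mixtures are within $0.015$ in total variation.

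Let $\mu_1$ be the law of $c^w$ for uniform $w$. Let $\mu_0$ be uniform on
\[
\big\{\theta\in\{\pm1\}^d:\ \langle\theta,c^w\rangle\le d/2\text{ for all }w\big\}.
\]
By Hoeffding's inequality, this set omits at most a fraction $2^be^{-d/8}<0.001$ of the cube. So the laws of $\ell$ draws from $\nu_\theta$, with $\theta\sim\mu_0$ and with $\theta\sim\mu_1$, are within $0.02$ in total variation.

\paragraph{Step 2: the environment and the machine.}
The environment starts with a chain of $b$ states, along which every action advances. The chain leads to the root of a complete binary tree with $n$ leaves, where $n$ is the power of two in $(|\cS|/8,|\cS|/4]$. In the tree, action~1 moves left and the other actions move right.

Call a pair consisting of a leaf and an action an \emph{arm}. There are $K=n|\cA|\ge8$ arms. Arm $k$ has a parameter $\theta^k$, and it either stays at its leaf or moves to an absorbing outcome state, according to $\nu_{\theta^k}$. This uses at most $33b+2n\le|\cS|$ states; the rest are unreachable.

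The machine records whether each of the first $b$ actions equals $1$, which gives a word $w\in\{0,1\}^b$. It has $2^{b+1}-1$ states. The reward is $1$ at outcome $(j,\sigma)$ if $\sigma=c^w_j$, and is $0$ in all other cases.

Every policy reaches a leaf at time $D=b+\log_2n\le2H$. At each subsequent step it exits with probability $1/H$, whichever arm it plays. If every outcome paid $1$, the value would be
\[
\Lambda=\frac{H\gamma^{D+1}}{1+\gamma}\ge\frac{H\gamma^{3H}}2\ge\frac H{128}.
\]
Let $\omega_\pi(k,w)$ be the law of the arm used at the exit and of the word, reweighted by the discount at the exit time and normalized. It depends only on $\pi$, because nothing observed before the exit depends on the parameters. Then
\[
V^\pi(x_0)=\frac\Lambda2\Big(1+\kappa\sum_{k,w}\omega_\pi(k,w)\frac{\langle\theta^k,c^w\rangle}d\Big).
\]
Write $\omega_\pi(k)=\sum_w\omega_\pi(k,w)$. Suppose that $\theta^k$ is a codeword and that all other parameters lie in the support of $\mu_0$. Then $V^\star(x_0)=\frac\Lambda2(1+\kappa)$. Any policy with $\omega_\pi(k)\le\frac12$ has value at most $\frac\Lambda2(1+\frac34\kappa)$, and so loses at least $\kappa\Lambda/8\ge2\eps$.

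\paragraph{Step 3: hiding the good arm.}
Under $\Pp_0$, draw all parameters independently from $\mu_0$. Under $\Pp_k$, draw $\theta^k$ from $\mu_1$ instead. Let $E_k$ be the event that the algorithm samples arm $k$ at most $\ell$ times and outputs a policy with $\omega_\pi(k)\le\frac12$.

The budget in the theorem is at most $K(\ell+1)/8$. So on every run at most $K/8$ arms are sampled more than $\ell$ times. Also, at most one arm has $\omega_\pi(k)>\frac12$. Hence some $k$ has $\Pp_0(E_k)\ge\frac34$.

The event $E_k$ is determined by the first $\ell$ samples of arm $k$, the samples of the other arms, and the algorithm's coins. Step~1 therefore gives $\Pp_k(E_k)\ge0.73$. Under $\Pp_k$, the output is not $\eps$-optimal on $E_k$. So the algorithm fails with probability at least $0.73$ in some environment.\qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{sec:cor}

The lower bound is Theorem~\ref{thm:lower} with $b=\lfloor\min\{\log_2M-1,|\cS|/66,H\}\rfloor$. The upper bounds with $\log M$ and with $H$ follow from Theorem~\ref{thm:upper}, with $C=|\cS|M$ and $C=|\cA|^{T_\eps}$ respectively. Under the additional hypotheses, $\iota=O(\log M)$, $b=\Omega(\log M)$, and the first term of Theorem~\ref{thm:upper} dominates. This gives the statement up to constants.

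The upper bound with $|\cS|$ is standard. By the method of types \citep[Theorem~11.2.1]{cover}, the Kullback--Leibler divergence of an empirical row from the true row exceeds $z$ with probability at most $(N+1)^{|\cS|}e^{-Nz}$. So with probability at least $\frac12$, all rows have divergence at most
\[
z=\frac{|\cS|\log(N+1)+\log(2|\cS||\cA|)}N .
\]
For any policy, the chain rule and Pinsker's inequality put the empirical and true laws of the first $t$ transitions within $\sqrt{tz/2}$ in total variation. The two values of every policy then differ by at most $\sum_t\gamma^t\sqrt{tz/2}\le\sqrt{H^3z/2}$. Hence the plug-in policy is $\eps$-optimal once $z\le\eps^2/(2H^3)$.\qed

\section{Discussion}

When samples are shared, the minimax rate keeps the form $H^3/\eps^2$ at every accuracy, multiplied by the number of bits of memory up to the cap $\min\{|\cS|,H\}$. Solving a single empirical Bellman equation costs an additional $H^3/\eps$. Several questions remain.

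\begin{itemize}
\item \emph{Logarithmic factors.} We do not know whether the factor $\log^3H$ in Theorem~\ref{thm:upper} can be removed when $\eps$ is of order $H$. Nor do we know whether the second term of \eqref{eq:Nplugin} needs its factor $\iota\log N$.
\item \emph{Other model-based methods.} Theorem~\ref{thm:barrier} concerns planners of the form \eqref{eq:planner}. It does not cover methods that check a fitted model against held-out data and then revise it.
\item \emph{Games.} Both upper bounds use a Bellman inequality that holds for every action. It has no direct analogue in zero-sum games, so our proofs do not extend to games with shared scenarios.
\item \emph{Computation.} Multiscale value iteration runs in polynomial time when $\cX$ is finite and the kernels are given explicitly. For exponentially large or infinite $\cX$, our guarantees are only statistical.
\end{itemize}

\appendix

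\section{Preliminary facts}

We use Bernstein's inequality in the following form. Let $Z_1,\dots,Z_m$ be i.i.d.\ with variance at most $\sigma^2$ and $|Z_i-\E Z_i|\le R$. With probability at least $1-2e^{-\iota}$, their average is within $\sqrt{2\sigma^2\iota/m}+2R\iota/(3m)$ of its mean.

We also use the following special case of \citet[Theorem~4]{bousquet}.

\begin{lemma}\label{lem:bkz}
Let $\xi_1,\dots,\xi_N$ be independent, and let $h_1,\dots,h_N$ be functions of them. Suppose that $\E[h_i\mid\xi_i]=0$ and $\E[h_i\mid\xi_j,\,j\ne i]=0$ almost surely. Suppose also that changing any one $\xi_j$ with $j\ne i$ changes $h_i$ by at most $\beta$. Then, for every $p\ge2$,
\[
\Big\|\sum_{i=1}^Nh_i\Big\|_{L^p}\le12\sqrt2\,pN\beta\lceil\log_2N\rceil .
\]
\end{lemma}

\section{Proofs of auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:cert}}

Let $w(x)$ be the summand in \eqref{eq:cov}. Then $\E\sum_{x\in\cB}w(x)\le\frac{\eps\delta}{8H}$. By Markov's inequality, $\sum_{x\in\cB}w(x)\le\frac\eps{8H}$ with probability at least $1-\delta$. Fix such a set $\cB$, and let $\tau$ be its hitting time. Every policy $\pi'$ satisfies
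\[
\E^{\pi'}\gamma^\tau\le\frac\eps{8H}+\gamma^{T_\eps}\le\frac\eps{4H}.
\]
Iterating \eqref{eq:cert} up to time $\tau$, and using $U\ge0$ and $L\le H$, gives
\[
\E^{\pi'}\sum_{t<\tau}\gamma^tr(x_t,a_t)\le U(x_0),\qquad
\E^{\pi}\sum_{t<\tau}\gamma^tr(x_t,a_t)\ge L(x_0)-H\,\E^\pi\gamma^\tau .
\]
The discounted reward from time $\tau$ onward lies in $[0,H\gamma^\tau]$. Hence $V^\star(x_0)\le U(x_0)+\eps/4$ and $V^\pi(x_0)\ge L(x_0)-\eps/4$.\qed

\subsection{Proof of Lemma~\ref{lem:var}}

Put $D=F-G$. The bounds on $\varphi$ follow from $D^2\le dF$ and $2dF-F^2\le d^2$. At $(x,a)$, let $\Delta=F-\gamma PF\ge0$. Since $G\ge\gamma PG$, we have $D-\gamma PD\le\Delta$. Both $D$ and $\gamma PD$ lie in $[0,d]$, so
\[
D^2-\gamma(PD)^2\le(D+\gamma PD)(D-\gamma PD)\le2d\Delta .
\]
Therefore $\varphi-\gamma P\varphi=2d\Delta-D^2+\gamma P(D^2)\ge\gamma\Var(D)$.\qed

\subsection{Proof of Lemma~\ref{lem:est}}

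Put $\lambda=\alpha/d$, so that $\lambda d\le1$. Let $\sigma^2$ be the variance of $Y_i(x,a)$; by Jensen's inequality, $\sigma^2\le\Var(G)(x,a)$. The variables $Z_i=Y_i+\lambda(Y_i-Y_{m+i})^2$ are i.i.d., lie in an interval of length $2d$, and have mean $PG+2\lambda\sigma^2$. Their variance is at most
\[
2\sigma^2+2\lambda^2\,\E(Y_i-Y_{m+i})^4\le2\sigma^2+4\lambda^2d^2\sigma^2\le6\sigma^2 .
\]
By Bernstein's inequality, with probability at least $1-2e^{-\iota}$ their average differs from its mean by at most
\[
\sqrt{\frac{12\sigma^2\iota}m}+\frac{4d\iota}{3m}\le2\lambda\sigma^2+\frac{3\iota}{\lambda m}\le2\lambda\sigma^2+\frac\alpha2 .
\]
Adding $\alpha/2$ to the average gives both inequalities.\qed

\end{document}
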